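# Hard Cores: An Optimal Finite-Sample Version of Talagrand's Glivenko–Cantelli Theorem for Classes of Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be a distribution on a finite set $X$ and $F$ a family of events. Let $d$ be the expected Vapnik–Chervonenkis dimension of $F$ on a $t$-sample, and put $M=d/t$ and $L=\ln(e/M)$. We show that shattering a part of a large sample forces a *hard core*, a fixed part of the population whose smaller samples are shattered entirely. For every $k$ and every $0\le\eta\le1/2$ there is a distribution $Q\le P/((1-\eta)M)$ whose $k$-samples are shattered except with probability

$$O\!\left(\frac{k^2L^2}{\eta d+L\sqrt{kd}}\right).$$

If no point has probability above $1/t$, then $Q$ can be taken to be $P$ conditioned on an event. The bound does not involve $|X|$. It is optimal up to an absolute constant when $k\ge2$, $M$ and $\eta$ are below absolute constants, and $d$ is at least of order $L^2$. It follows that hard cores are the only obstruction to polynomial uniform convergence. We give applications to distribution-dependent learning, real-valued classes and clique testing.

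## 1 INTRODUCTION

In distribution-free PAC learning, a large shattered set is the only obstruction to uniform convergence of frequencies to probabilities [Vapnik & Chervonenkis, 1971; Blumer et al., 1989]. For a fixed distribution the corresponding result is due to [Talagrand, 1987]. Uniform convergence fails exactly when there is an event of positive probability almost all of whose samples are shattered. This is a statement about the limit. It says nothing about finite domains such as $\{0,1\}^n$, where convergence always holds and only its speed matters.

For these domains, [Bertoni et al., 1992] introduced polynomial uniform convergence and characterized it through the expected fraction $M(n,t)$ of a $t$-sample that can be shattered. Their criterion detects slow convergence but does not locate its cause. The shattered points are selected after the sample is seen, and they may move around the domain from one sample to the next.

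In this work we show that the cause can be located in advance. Suppose that on average one per cent of a $t$-sample can be shattered. Then there is a fixed subpopulation, of probability almost one per cent, on which samples of size of order $\sqrt t$ are entirely shattered with high probability. Our main result gives the trade-off among the probability of the subpopulation, the sample size and the failure probability. A matching example shows that even the factor $\ln^2(e/M)$ is necessary.

The closest quantitative work that we know concerns hypergraph containers [Balogh et al., 2015; Saxton & Thomason, 2015; Campos & Samotij, 2024] and clique testing [Goldreich et al., 1998; Feige et al., 2004; Blais & Seth, 2023]. Clique testing corresponds to shattering pairs of points. Already in that case our theorem improves the bound of Blais and Seth for large graphs.

Our proof starts from the known device of conditioning on a few variables to make the others nearly independent [Montanari, 2008; Raghavendra & Tan, 2012; Berta et al., 2024]. The new step is to average the conditional laws along the whole conditioning process, with adaptively chosen weights. The uncertainty of the early laws then compensates for the bias of the later ones. Blais and Seth use a related balance between the size and the number of containers.

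Section 2 fixes notation. Section 3 states the main theorem and derives the characterization of polynomial uniform convergence. Sections 4 and 5 prove the upper and lower bounds, and Section 6 contains the applications.

## 2 PRELIMINARY DEFINITIONS AND RESULTS

Except in Theorem 2.1, $X$ is finite, and we discard points of probability zero. A $t$-sample from $P$ consists of $t$ independent draws. We write $P_A$ for $P$ conditioned on $A$. A nonempty family $F\subseteq2^X$ *shatters* a set $S$ if every subset of $S$ has the form $S\cap f$ with $f\in F$. A sample is shattered if its points are distinct and form a shattered set. The letters $K$ and $c$ denote positive absolute constants.

**Theorem 2.1** [Talagrand, 1987]. *On a general probability space, with the usual measurability conventions, frequencies fail to converge uniformly over $F$ iff there is an event $A$ with $P(A)>0$ such that, for every $k$, almost every $k$-sample from $P_A$ is shattered.*

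See also [Talagrand, 1996], and [Vapnik, 1998] for a version in which $P(A)$ is the limiting entropy per example. We shall not use these results.

The only property of shattering that we need is that it passes to subsets. Let $\mathcal H$ be any nonempty family of subsets of $X$ that is closed under taking subsets. Call a tuple *free* if its entries are distinct and form a member of $\mathcal H$. Let $C^{(t)}$ be the largest length of a free subsequence of a $t$-sample from $P$, and put

$$M(t)=E\,C^{(t)}/t,\qquad \varphi_k(Q)=\Pr\{\text{a $k$-sample from $Q$ is not free}\}.$$

Unless we say otherwise, $\mathcal H$ consists of the sets shattered by $F$. Then $C^{(t)}$ is the Vapnik–Chervonenkis dimension of $F$ on the sample.

A family $\{(X_n,P_n,F_n)\}_{n\ge1}$ with $X_n=\{0,1\}^n$ has *polynomial uniform convergence* if samples of size polynomial in $n,1/\varepsilon,1/\delta$ suffice to bring the frequencies of all events of $F_n$ within $\varepsilon$ of their probabilities, with probability at least $1-\delta$. We write $M(n,t)$ for $M(t)$ in the $n$-th triple.

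**Theorem 2.2** [Bertoni et al., 1992]. *Polynomial uniform convergence holds iff there is a polynomial $\psi$ such that $M(n,t)\le\varepsilon$ whenever $t\ge\psi(n,1/\varepsilon)$.*

**Lemma 2.1** [Boucheron et al., 2000]. $\operatorname{Var}C^{(t)}\le E\,C^{(t)}$.

This follows from the Efron–Stein inequality. Deleting an entry lowers $C^{(t)}$ by at most one, and only if the entry belongs to a fixed longest free subsequence.

**Lemma 2.2.** *Let $R,Q$ be distributions with $R\ge\gamma Q$ pointwise, and let $m\ge k/\gamma$. An $m$-sample from $R$ can be generated so that, conditionally on an event of probability at least $1/2$, it contains a $k$-sample from $Q$. In particular, $\varphi_k(Q)\le2\varphi_m(R)$.*

*Proof.* Generate each point by tossing a coin of bias $\gamma$, drawing from $Q$ on success and from the normalized remainder of $R$ otherwise. The number of successes is binomial, with median at least $\lfloor m\gamma\rfloor\ge k$. ∎

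We write $\mathrm{Ent}$ for Shannon entropy and $D$ for relative entropy, both with natural logarithms. The binary entropy function $h$ satisfies $h(a)\le a\ln(e/a)$. We use the standard properties of these quantities freely [Cover & Thomas, 2006].

## 3 HARD CORES AND POLYNOMIAL UNIFORM CONVERGENCE

**Definition 3.1.** A distribution $Q$ is *$\rho$-dense* if $Q(x)\le P(x)/\rho$ for all $x$. It is a *$(k,\delta)$-hard core* if $\varphi_k(Q)\le\delta$.

Thus $P_A$ is $\rho$-dense exactly when $P(A)\ge\rho$. The name is borrowed from [Impagliazzo, 1995].

Fix $t$ with $M=M(t)>0$, and put

$$d=tM,\qquad L=\ln(e/M),\qquad \Delta=\frac{k^2L^2}{\eta d+L\sqrt{kd}}.$$

**Theorem 3.1.** *Let $X$ be finite and $\mathcal H$ closed under subsets. For all $k\ge1$ and $0\le\eta\le1/2$ there is a $(1-\eta)M$-dense distribution $Q$ with*

$$\varphi_k(Q)\le K\Delta .$$

*If $P(x)\le1/t$ for all $x$, one can take $Q=P_A$ for an event $A$.*

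**Theorem 3.2.** *There is an absolute constant $\ell_0$ with the following property. Let $\ell\ge\ell_0$, $t\ge2\ell^22^\ell$ and $k\ge2$ be integers, and let $0\le\eta\le2^{-9}$. Then there is a family of events on a finite set, with the uniform distribution, such that $2^{-\ell}\le M\le3\cdot2^{-\ell}$ and every $(1-\eta)M$-dense $Q$ satisfies*

$$\varphi_k(Q)\ge c\min\{1,\Delta\}.$$

In the opposite direction, a $\rho$-dense $(k,\delta)$-hard core with $k\ge2$ forces

$$M(\lfloor k/\rho\rfloor)\ge(1-\delta)(1-k^{-1/2})\rho .$$

Indeed, generate the sample as in Lemma 2.2. The number $N$ of draws from the core is binomial with mean in $[k-1,k]$, so $E\min\{N,k\}\ge EN-\frac12\sqrt{EN}$. The first $\min\{N,k\}$ of these draws are free with probability at least $1-\delta$. Hence, up to a change of sample size, $M$ measures the density of the largest hard core.

**Theorem 3.3.** *For a family $\{(X_n,P_n,F_n)\}_{n\ge1}$ the following conditions are equivalent. In C2 and C3, $A$ ranges over all subsets of $X_n$ of positive probability.*

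*C1. The family has polynomial uniform convergence.*

*C2. There is a polynomial $p$ such that, for all $n$, $A$ and $k\ge p(n,1/P_n(A))$, a $k$-sample from $(P_n)_A$ fails to be shattered with probability at least $1/k$.*

*C3. There is a polynomial $p$ such that, for all $n$, $A$ and $k\ge p(n,1/P_n(A))$, a $k$-sample from $(P_n)_A$ with independent fair labels is inconsistent with every $f\in F_n$ with probability at least $1/2$.*

*Proof.* We write $P$ for $P_n$.

- **C1 ⇒ C3.** Let $\alpha=P(A)$, $k\ge\max\{5,\psi(n,400/\alpha)\}$ and $t=\lceil k/\alpha\rceil$. By Lemma 2.2 and Theorem 2.2, the expected dimension of $F_n$ on a $k$-sample from $P_A$ is at most $2tM(n,t)\le k/100$. With probability at least $0.9$ the dimension is therefore at most $k/10$. In that case Sauer's lemma and Hoeffding's inequality bound the fraction of consistent labellings by $e^{-0.32k}<1/4$.

- **C3 ⇒ C2.** A sample that admits an inconsistent labelling is not shattered.

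- **C2 ⇒ C1.** We may take $p$ positive and nondecreasing. Suppose $M(n,t)>\varepsilon$, and put $k=\lceil p(n,4/\varepsilon)\rceil$ and $m=\lceil8k/\varepsilon\rceil$. Theorem 3.1 with $\eta=1/2$ gives an $\varepsilon/2$-dense $Q$ with $\varphi_m(Q)\le2Km^2\ln^2(e/\varepsilon)/(\varepsilon t)$.

  Let $A=\{x:Q(x)\ge P(x)/2\}$. Then $Q(A)\ge1/2$, so $P(A)\ge\varepsilon/4$ and $Q\ge(\varepsilon/8)P_A$. By C2 and Lemma 2.2, $1/k\le\varphi_k(P_A)\le2\varphi_m(Q)$. Hence $t\le4Kkm^2\ln^2(e/\varepsilon)/\varepsilon$, which is bounded by a polynomial in $n$ and $1/\varepsilon$. Theorem 2.2 now gives C1. ∎

## 4 PROOF OF THE MAIN THEOREM

We begin with a finite de Finetti inequality in which the mixing measure is an adaptively weighted average over time.

Let $Z_1,\dots,Z_t$ be exchangeable random variables with finitely many values. Let $\mathcal F_j=\sigma(Z_1,\dots,Z_j)$. For $0\le j<t$, let $Q_j$ be the law of $Z_t$ given $\mathcal F_j$. Then $(Q_j)$ is a martingale, and $Q_j$ is also the conditional law of every $Z_i$ with $i>j$.

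**Lemma 4.1.** *Let $s+m\le t$. Let $w_0,\dots,w_{s-1}\ge0$ have sum one, with $w_j$ measurable with respect to $\mathcal F_j$. Put*

$$\bar Q=\sum_{j<s}w_jQ_j,\qquad \iota_j=\mathrm{Ent}(Q_j)-E[\mathrm{Ent}(Q_{j+m})\mid\mathcal F_j].$$

*Then*

$$D\big(\mathrm{law}(Z_1,\dots,Z_m)\,\big\|\,E\,\bar Q^{\otimes m}\big)\le m\,E\sum_{j<s}w_j\iota_j .$$

*Proof.* Under the conditional law given $\mathcal F_j$, the number $\iota_j$ is the mutual information between one unrevealed variable and $m$ others. Let $Y_1,\dots,Y_m$ be the last $m$ of the $Z_i$.

First fix stopping times $\tau_1\le\dots\le\tau_m<s$, and define

$$\Lambda_a=\mathrm{law}(Y_a,\dots,Y_m\mid\mathcal F_{\tau_a}),\qquad R_a=E[Q_{\tau_a}\otimes\dots\otimes Q_{\tau_m}\mid\mathcal F_{\tau_a}].$$

For $a<m$, the marginals of $\Lambda_a$ on the first coordinate and on the remaining coordinates are $Q_{\tau_a}$ and $E[\Lambda_{a+1}\mid\mathcal F_{\tau_a}]$. Also $R_a=Q_{\tau_a}\otimes E[R_{a+1}\mid\mathcal F_{\tau_a}]$. The chain rule and the joint convexity of $D$ give

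$$
\begin{aligned}
D(\Lambda_a\|R_a)&\le\iota_{\tau_a}+D\big(E[\Lambda_{a+1}\mid\mathcal F_{\tau_a}]\,\big\|\,E[R_{a+1}\mid\mathcal F_{\tau_a}]\big)\\
&\le\iota_{\tau_a}+E[D(\Lambda_{a+1}\|R_{a+1})\mid\mathcal F_{\tau_a}].
\end{aligned}
$$

Since $\Lambda_m=R_m$, induction and one more use of convexity yield

$$D\big(\mathrm{law}(Y_1,\dots,Y_m)\,\big\|\,E[Q_{\tau_1}\otimes\dots\otimes Q_{\tau_m}]\big)\le\sum_{a=1}^mE\,\iota_{\tau_a}.\tag{1}$$

For $0<u\le1$ let $\tau(u)=\min\{j:w_0+\dots+w_j\ge u\}$. These are stopping times, nondecreasing in $u$, and $\bar Q=\int_0^1Q_{\tau(u)}\,du$. The law of $(Y_1,\dots,Y_m)$ is symmetric, so (1) holds with $\tau_a=\tau(u_a)$ whatever the order of $u_1,\dots,u_m$. Integrate over $(0,1]^m$ and use convexity again. ∎

We now construct the core. Until Theorem 4.1 we assume

$$32\sqrt{L/d}\le\eta\le1/2,\qquad 2^{20}k^2L^2<\eta d.\tag{2}$$

Put $s=\lfloor2^{-10}\eta t/L\rfloor$ and $m=\lceil4k/M\rceil$. By (2),

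$$m\le5k/M\le s,\qquad s\ge2^{-11}\eta t/L,\qquad s+m\le t/2 .$$

Draw a sample $x_1,\dots,x_t$ from $P$. Choose uniformly one of the largest index sets that define a free subsequence. Let $\xi_i=1$ if $i$ is in the chosen set and $\xi_i=0$ otherwise. We call the entries with $\xi_i=1$ *marked*. The pairs $Z_i=(x_i,\xi_i)$ are exchangeable, and $E\xi_i=M$.

The laws $Q_j$ now live on $X\times\{0,1\}$. Let $P_j$ be the marginal of $Q_j$ on $X$, and define the random variables

$$M_j=\sum_xQ_j(x,1),\qquad a_j=\sum_x\min\{Q_j(x,0),Q_j(x,1)\},$$

$$h_j=\mathrm{Ent}(Q_j)-\mathrm{Ent}(P_j),\qquad e_j=D(P_j\|P).$$

Here $a_j$ and $h_j$ measure how uncertain the mark of a new point is once the point is known. The quantity $e_j$ measures the bias of the new point itself. This bias arises because the revealed marks depend on the whole sample.

Conditional entropy is concave in the joint law, so $(h_j)$ is a supermartingale, with $h_0\le h(M)\le ML$. By convexity, $(e_j)$ is a submartingale. Moreover,

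$$\mathrm{Ent}(Q_j)=h_j-e_j+\sum_xP_j(x)\ln\frac1{P(x)},$$

and the last sum is a martingale. Therefore

$$\iota_j=E[h_j-h_{j+m}\mid\mathcal F_j]+E[e_{j+m}-e_j\mid\mathcal F_j],\tag{3}$$

and both terms are nonnegative.

The next lemma says that bias can only result from earlier uncertainty.

**Lemma 4.2.** *Let $\theta=1/(4L)$. For $j\le t/2$ we have $Ee_j\le2jML/t$. With probability at least $1-e^{-2}$, simultaneously for all $j\le t/2$,*

$$e_j\le\frac{8L}{t}\Big(2+\sum_{i<j}a_i^{1-\theta}\Big).$$

*Proof.* Let

$$I_j=\sum_{i<j}\ln\frac{P(x_{i+1})}{Q_i(Z_{i+1})}.$$

Then $\exp(-I_j)$ is the probability of the observed marks $\xi_1,\dots,\xi_j$ given $x_1,\dots,x_j$. Given these $j$ points alone, the remaining points have law $P^{\otimes(t-j)}$. Given the marks as well, their density with respect to that law is at most $\exp(I_j)$. Relative entropy with respect to a product measure is superadditive, so $(t-j)e_j\le I_j$.

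The expectation $EI_j$ is the conditional entropy of the first $j$ marks given the first $j$ points. It is at most $jh(M)\le jML$, which proves the first claim.

For the second claim, separate at each $x$ the larger and the smaller of $Q_j(x,0)$ and $Q_j(x,1)$. Hölder's inequality gives

$$E[\exp(\theta(I_{j+1}-I_j))\mid\mathcal F_j]=\sum_{x,b}P(x)^\theta Q_j(x,b)^{1-\theta}\le1+a_j^{1-\theta}.$$

Hence $\exp(\theta I_j-\sum_{i<j}a_i^{1-\theta})$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, the probability that it ever exceeds $e^2$ is at most $e^{-2}$. ∎

We give more weight to times of low uncertainty. For $0\le j<s$ define

$$r_j=\min\Big\{\frac1\eta,\ \max\big\{1,(M/a_j)^{1/4}\big\}\Big\},\qquad w_j=\min\Big\{\frac{r_j}{s},\ 1-\sum_{i<j}w_i\Big\},$$

with $r_j=1/\eta$ when $a_j=0$. Since $r_j\ge1$, the weights sum to one. If $w_j>0$, then $w_i=r_i/s$ for all $i<j$.

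Let $\bar Q=\sum_jw_jQ_j$. Let $B$ be the set of $m$-tuples over $X\times\{0,1\}$ whose marked entries do not form a free tuple.

**Lemma 4.3.** $E\,\bar Q^{\otimes m}(B)\le2^{18}k^2L^2/(\eta d)$.

*Proof.* The law of $(Z_1,\dots,Z_m)$ gives no mass to $B$. Whenever $R(B)=0$, data processing gives $R'(B)\le-\ln(1-R'(B))\le D(R\|R')$. Lemma 4.1 therefore implies

$$E\,\bar Q^{\otimes m}(B)\le\frac ms\sum_{j<s}E[r_j\iota_j].\tag{4}$$

We bound separately the contributions to this sum of the two terms in (3).

For the second term, use $r_j\le1/\eta$, telescope, and apply Lemma 4.2. The contribution is at most

$$\frac1\eta\sum_{j=s}^{s+m-1}Ee_j\le\frac{4msML}{\eta t}\le mML.$$

For the first term, concavity of $h$ gives $h_j\le h(a_j)$. If $r_j>1$ and $h_j>0$, then $0<a_j<M$ and

$$h_j\le a_jL\big(1+\ln(M/a_j)\big)\le2L\sqrt{a_jM}\le2ML/r_j^2 .$$

Thus $r_j\le1+\sqrt{2ML/h_j}$ whenever $h_j>0$. When $h_j=0$, we have $h_{j+m}=0$ almost surely, and there is no contribution. Using $(u-v)/\sqrt u\le2(\sqrt u-\sqrt v)$ for $u>0$ and $v\ge0$, we bound the contribution by

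$$
\begin{aligned}
&\sum_{j<s}E[h_j-h_{j+m}]+2\sqrt{2ML}\sum_{j<s}E\big[\sqrt{h_j}-\sqrt{h_{j+m}}\big]\\
&\qquad\le mh_0+2m\sqrt{2MLh_0}\le4mML.
\end{aligned}
$$

So the right side of (4) is at most $5m^2ML/s\le125\cdot2^{11}k^2L^2/(\eta d)$. ∎

The core will be the normalization of the measure

$$\nu(x)=\min\{P(x),\,2\bar Q(x,1)\}.$$

Truncating at $P$ loses mass because of the bias, and doubling gains mass because of the uncertainty. We show that the gain covers the loss, up to $\eta M$.

**Lemma 4.4.** *With probability greater than $3/4$, $\nu(X)\ge(1-\eta)M$.*

*Proof.* Put

$$b_j(x)=\min\{P_j(x),2Q_j(x,1)\}=Q_j(x,1)+\min\{Q_j(x,0),Q_j(x,1)\}.$$

The total mass of $b_j$ is $M_j+a_j\le2M_j$. For $y\ge p>0$, the function $(y-p)^2/y$ increases in $y$ and is at most $2(y\ln(y/p)-y+p)$. Since $b_j\le P_j$, the Cauchy–Schwarz inequality gives

$$\sum_x\big(b_j(x)-P(x)\big)_+\le\sqrt{2M_j\cdot2e_j}.$$

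By concavity, $\nu(x)\ge\sum_jw_j\min\{P(x),b_j(x)\}$. Writing $\bar a=\sum_jw_ja_j$, we obtain

$$\nu(X)\ge\sum_jw_jM_j+\bar a-2\sum_jw_j\sqrt{M_je_j}.\tag{5}$$

We first control $M_j$. For $j\le s$ it is the conditional expectation of $(t-s)^{-1}\sum_{i>s}\xi_i$ given $\mathcal F_j$. Given $C^{(t)}$, the sum $\sum_{i>s}\xi_i$ is hypergeometric, with variance at most $C^{(t)}$. By Lemma 2.1, its unconditional variance is at most $2d$. Hence $\operatorname{Var}M_s\le8M/t$. Kolmogorov's inequality for martingales shows that

$$|M_j-M|\le\eta M/2\quad\text{for all }j\le s,\tag{6}$$

except with probability $32/(\eta^2d)\le1/32$.

Next we control $e_j$. Note that $M^{-\theta}\le e^{1/4}<2$ and $\theta\le1/4$. If $a_i\ge M\eta^4$, then $r_i\ge(M/a_i)^\theta$, so $a_i^{1-\theta}\le2r_ia_i$. Otherwise $a_i^{1-\theta}\le2M\eta^3\le2\eta M$. Consequently, whenever $w_j>0$,

$$\sum_{i<j}a_i^{1-\theta}\le2s(\bar a+\eta M).$$

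We have $sL/t\le2^{-10}\eta$, and (2) gives $L/t\le2^{-10}\eta^2M$. On the event of Lemma 4.2, every $j$ with $w_j>0$ therefore satisfies

$$e_j\le\frac{16L}{t}\big(1+s(\bar a+\eta M)\big)\le\frac\eta{32}(\bar a+\eta M).$$

If (6) also holds, then $M_j\le2M$, and

$$2\sqrt{M_je_j}\le2\sqrt{\frac{\eta M}{4}\cdot\frac{\bar a+\eta M}{4}}\le\frac{\bar a}4+\frac{\eta M}2 .$$

Substitution in (5) gives $\nu(X)\ge(1-\eta)M$. The exceptional probability is at most $e^{-2}+1/32<1/4$. ∎

**Theorem 4.1.** *If $32\sqrt{L/d}\le\eta\le1/2$, there is a $(1-\eta)M$-dense $Q$ with $\varphi_k(Q)\le2^{20}k^2L^2/(\eta d)$.*

*Proof.* If the bound is at least one, take $Q=P$. Otherwise (2) holds. By Lemmas 4.3 and 4.4 and Markov's inequality, some realization satisfies both

$$\nu(X)\ge(1-\eta)M,\qquad \bar Q^{\otimes m}(B)\le2^{19}k^2L^2/(\eta d).$$

Put $Q=\nu/\nu(X)$. This distribution is $(1-\eta)M$-dense, and $\bar Q(x,1)\ge\nu(x)/2\ge(M/4)Q(x)$. Apply Lemma 2.2 to $\bar Q$ and to $Q$ with all its points marked. Since $\mathcal H$ is closed under subsets, we get $\varphi_k(Q)\le2\bar Q^{\otimes m}(B)$. ∎

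We pass from a distribution to an event by random rounding, as in [Impagliazzo, 1995].

**Theorem 4.2.** *If $64\sqrt{L/d}\le\eta\le1/2$ and $P(x)\le1/t$ for all $x$, there is an event $A$ with $P(A)\ge(1-\eta)M$ and $\varphi_k(P_A)\le2^{24}k^2L^2/(\eta d)$.*

*Proof.* We may assume $k\le\sqrt d/6$, since otherwise $A=X$ suffices. Take $Q$ from Theorem 4.1 with $\eta/2$ in place of $\eta$, and let $\rho=(1-\eta/2)M$. Put each $x$ in $A$ independently with probability $\rho Q(x)/P(x)$.

Then $P(A)$ has mean $\rho$ and variance at most $\rho/t$. With probability at least $3/4$ we have $P(A)\ge\rho(1-3/\sqrt d)$. This implies $P(A)\ge(1-\eta)M$ and $P(A)^k\ge\rho^k/2$.

Consider the tuples in $A^k$ that have distinct entries and are not free. Their $P^{\otimes k}$-mass has expectation at most $\rho^k\varphi_k(Q)$. With probability at least $1/2$ it is at most $2\rho^k\varphi_k(Q)$.

Choose $A$ with both properties. A $k$-sample from $P_A$ has a repeated point with probability at most $k^2/(2tP(A))\le k^2/d$. Hence $\varphi_k(P_A)\le4\varphi_k(Q)+k^2/d$. ∎

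*Proof of Theorem 3.1.* Put $\eta_1=64L\sqrt{k/d}$. If $\eta\ge\eta_1$, then $k^2L^2/(\eta d)\le2\Delta$, and Theorems 4.1 and 4.2 apply directly.

If $\eta<\eta_1$, then $\Delta\ge ck\eta_1$. We may therefore assume $\eta_1\le1/2$, since otherwise the claim is trivial for large $K$. Theorem 4.1 with $\eta_1$ gives $Q$ with $\varphi_k(Q)=O(k\eta_1)$. Enlarge the measure $(1-\eta_1)MQ\le P$ to a measure of mass $M$ that is still bounded by $P$, and let $Q'$ be its normalization. Then $Q'$ is $M$-dense and $Q'\ge(1-\eta_1)Q$, so

$$\varphi_k(Q')\le\varphi_k(Q)+k\eta_1=O(\Delta).$$

For events, apply Theorem 4.2 with $\eta_1$ and, if necessary, add points to $A$ until its probability reaches $M$. The added points have conditional probability at most $\eta_1+1/d\le2\eta_1$, and the same estimate applies. ∎

## 5 OPTIMALITY OF THE BOUND

We prove Theorem 3.2. The example has so many shattered regions of probability $2^{-\ell}$ that a sample overfills one of them. An eigenvalue bound then shows that every slightly larger subpopulation contains many unshattered pairs.

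Let $d_0=t2^{-\ell}$, so that $d_0/\ell^2\ge2$. Suppose first that $k\le d_0/\ell^2$. Put

$$r=\max\{k,\lceil2^{16}\eta^2d_0/\ell^2\rceil\},\qquad\lambda=d_0/r,\qquad y=\frac{\ell}{64\sqrt\lambda}.$$

Then $r\le d_0/\ell^2$, $\lambda\ge\ell^2$ and $4\eta\le y\le1/64$.

On $V=\mathbb F_2^\ell\times\mathbb F_2^\ell$ consider the form $\omega((u,v),(u',v'))=u\cdot v'+u'\cdot v$. For each of the $2^{\ell(\ell+1)/2}$ symmetric matrices $S$, it vanishes on the subspace $V_S=\{(u,Su):u\in\mathbb F_2^\ell\}$. Give $X=[r]\times V\times[t^2]$ the uniform distribution. Let $F$ consist of all subsets of the sets

$$\bigcup_{i=1}^r\ \{i\}\times V_{S_i}\times[t^2],\qquad S_1,\dots,S_r\text{ symmetric}.$$

The shattered sets are exactly the members of $F$.

**Lemma 5.1.** *For large $\ell$, $\ 2^{-\ell}(1+y)\le M\le3\cdot2^{-\ell}$.*

*Proof.* Let $N_S$ count the sample points in $T_S=\{1\}\times V_S\times[t^2]$, with multiplicity. Then $EN_S=\lambda$. The expected number of coincident pairs in the sample is at most one, so

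$$rE\max_SN_S-1\le tM\le rE\max_SN_S.$$

The upper bound follows from

$$E\max_SN_S\le\ln\sum_SEe^{N_S}\le\ell^2+(e-1)\lambda\le3\lambda.$$

For the lower bound put $b=\ell\sqrt\lambda/4\ge\ell^2/4$, and choose $S$ uniformly. Replace each sample point independently, with probability $b/t$, by a uniform point of $T_S$. Given $S$, the new sample is drawn from a distribution whose $\chi^2$-divergence from $P$ is at most $b^2/(t\lambda)$. Relative entropy is bounded by $\chi^2$-divergence, so the mutual information between $S$ and the new sample is at most $\ell^2/16$.

Let $\hat S$ maximize the number of points of the new sample in $T_{\hat S}$. Fano's inequality gives $\Pr\{\hat S=S\}\le1/4$ for large $\ell$.

For a fixed hyperplane of $V_S$, the number of replacement points outside it is binomial with mean $b/2$. It is below $b/4$ with probability at most $e^{-b/16}$. There are fewer than $2^\ell$ hyperplanes, and $2^\ell e^{-b/16}\le1/4$ for large $\ell$. If $\hat S\ne S$, then $V_S\cap V_{\hat S}$ lies in one of them. So with probability at least $1/2$, at least $b/4$ replacement points lie outside $T_{\hat S}$.

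Let $N^\circ$ denote counts of the unreplaced points. All replacement points lie in $T_S$. The choice of $\hat S$ therefore gives $N^\circ_{\hat S}\ge N^\circ_S$ always, and $N^\circ_{\hat S}\ge N^\circ_S+b/4$ with probability at least $1/2$. Hence

$$E\max_{S'}N_{S'}\ge EN^\circ_{\hat S}\ge\lambda(1-b/t)+b/8 .$$

Since $\lambda/t\le2^{-\ell}$, for large $\ell$ we get $tM\ge r(\lambda+b/16)=d_0(1+y)$. ∎

*Proof of Theorem 3.2.* Let $Q$ be $(1-\eta)M$-dense. By Lemma 5.1, $(1-\eta)M\ge2^{-\ell}(1+y/2)$. So the mass $q_i(z)$ that $Q$ gives to $\{i\}\times\{z\}\times[t^2]$ satisfies

$$q_i(z)\le\frac{2^{-\ell}}{r(1+y/2)}.$$

Let $\beta_i=\sum_zq_i(z)$ be the mass of the $i$-th block. Say that two points *conflict* if they lie in the same block and $\omega$ takes the value $1$ on their $V$-components. A sample containing a conflict is not shattered.

The matrix $((-1)^{\omega(z,z')})$ has orthogonal rows and norm $2^\ell$. As in Hoffman's eigenvalue bound, the probability $\pi_i$ that two draws conflict in block $i$ satisfies

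$$\pi_i\ge\frac12\Big(\beta_i^2-2^\ell\sum_zq_i(z)^2\Big)\ge\frac{\beta_i}2\Big(\beta_i-\frac1{r(1+y/2)}\Big).\tag{7}$$

Since $\sum_i\beta_i^2\ge1/r$, the total conflict probability $\pi=\sum_i\pi_i$ is at least $y/(8r)$.

Suppose some $\beta_i\ge2/k\ge2/r$. Then a $k$-sample has at least two points in block $i$ with probability at least $1/2$. By (7), the first two conflict with conditional probability at least $1/4$. Thus $\varphi_k(Q)\ge1/8$.

Otherwise every point conflicts with a set of $Q$-mass at most $2/k$. The number $W$ of conflicting pairs in a $k$-sample then satisfies

$$EW^2\le EW+(EW)^2+k(k-1)(k-2)\frac{2\pi}k\le(EW)^2+5EW.$$

Hence $\varphi_k(Q)\ge EW/(5+EW)$. Finally,

$$EW\ge\frac{k^2y}{32r}=\frac{k^2\ell}{2^{11}\sqrt{rd_0}}\ge c\,\frac{k^2\ell^2}{\eta d_0+\ell\sqrt{kd_0}}\ge c\Delta,$$

because $d\ge d_0$ and $L\le\ell$.

If $k>d_0/\ell^2$, use the example for $k'=\lfloor d_0/\ell^2\rfloor\ge2$. There $r=k'$ and $y\ge1/128$, so the same estimates give $\varphi_k(Q)\ge\varphi_{k'}(Q)\ge c$. ∎

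## 6 DISTRIBUTION-DEPENDENT LEARNING AND OTHER APPLICATIONS

Bertoni et al. asked whether learnability from polynomially many examples implies polynomial uniform convergence. A finite form of the classical example of finite sets shows that it does not. Let $P_n$ be uniform and let $F_n$ consist of all sets of size at most $2^{n/2}$. For $\varepsilon>2^{-n/2}$ the empty hypothesis suffices. For smaller $\varepsilon$ the domain has at most $\varepsilon^{-2}$ points and can be memorized. Yet every sample of size at most $2^{n/2}$ lies in an event of $F_n$ of probability at most $2^{-n/2}$.

Theorem 3.3 supplies a converse when the target may be chosen after the unlabelled data. In that setting a very small advantage over guessing is enough, provided it is available on every subpopulation.

Given a pool $x_1,\dots,x_k$, a predictor sees all the points, and the values of an unknown $f\in F_n$ at all indices except one chosen uniformly. It must predict the missing value. The *error of the pool* is the minimum, over randomized predictors, of the maximum over $f$ of the probability of a wrong prediction.

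**Definition 6.1.** A family is *weakly predictable on subpopulations* if there is a polynomial $p$ such that, for all $n$, all events $A$ of positive probability and all $k\ge p(n,1/P_n(A))$, a $k$-sample from $(P_n)_A$ has expected error at most $1/2-1/k$.

**Theorem 6.1.** *A family has polynomial uniform convergence iff it is weakly predictable on subpopulations.*

*Proof.* A shattered pool has error $1/2$, so weak predictability implies C2. Conversely, the error of a pool is at most its Vapnik–Chervonenkis dimension divided by $k$ [Haussler et al., 1994]. Under C1, the proof of Theorem 3.3 bounds the expectation of this ratio by $1/100$. ∎

Theorem 3.1 also gives a finite-sample form of Talagrand's theorem for real-valued functions. Here we do not claim optimal exponents. A set is *$(\alpha,\beta)$-shattered* if, for each of its subsets, some $f\in F$ is at most $\alpha$ on the subset and at least $\beta$ on the remaining points.

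**Theorem 6.2.** *Let $X$ be finite and $F\subseteq[0,1]^X$. Suppose that $a=E\sup_{f\in F}t^{-1}\sum_{i\le t}\sigma_if(x_i)>0$, where the $\sigma_i$ are independent fair signs. Then there are levels with $\beta-\alpha\ge ca$ and, for every $k$, a $ca^3$-dense distribution whose $k$-samples are $(\alpha,\beta)$-shattered except with probability $O\big(k^2\ln^2(e/a)/(a^3t)\big)$.*

*Proof.* We use the following result of [Mendelson & Vershynin, 2003], obtained from their entropy bound and Dudley's integral. Suppose $U\subseteq[0,1]^t$ and $E\sup_{u\in U}\sum_i\sigma_iu_i=bt>0$. Then there are at least $cb^2t$ coordinates, with levels $\alpha_i$, on which $U$ realizes every pattern of the alternatives $u_i\le\alpha_i$ and $u_i\ge\alpha_i+cb$.

Apply this to the restriction of $F$ to the sample. Then $Eb=a$, so $E[b^2\mathbf 1_{\{b\ge a/2\}}]\ge3a^2/4$. When $b\ge a/2$, each interval $[\alpha_i,\alpha_i+cb]$ contains two consecutive points of a fixed grid of mesh $ca/4$. There are $O(1/a)$ such pairs. For one pair $(\alpha,\beta)$, the family $\mathcal H$ of $(\alpha,\beta)$-shattered sets therefore has $M(t)=\Omega(a^3)$. Apply Theorem 3.1 with $\eta=1/2$. ∎

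Finally, let $\mathcal H$ be the family of cliques of a graph.

**Theorem 6.3.** *Let $0<\rho\le1$, $0<\varepsilon\le\rho^2$ and $t=\lceil K'\rho^3\ln^2(e/\rho)/\varepsilon^2\rceil$, where $K'$ is a large absolute constant. For graphs on $N\ge t^2$ vertices, the subgraph induced by $t$ random vertices distinguishes the following two cases with probability at least $2/3$:*

- *there is a clique on at least $\rho N$ vertices;*
- *every set of $\lceil\rho N\rceil$ vertices misses at least $\varepsilon N^2$ edges.*

*Proof.* Put $\delta=\varepsilon/\rho^2$, so that $\delta^2\rho t\ge K'\ln^2(e/\rho)$. In the first case $EC^{(t)}\ge\rho t-1$.

In the second case, suppose that $M\ge(1-\delta/10)\rho$. Theorem 3.1 with $k=2$ and $\eta=0$ gives a set $A$ of at least $MN$ vertices with $\varphi_2(P_A)\le\delta/10$. Pass to a random subset of $A$, or add at most $\delta\rho N/5$ vertices, to reach size $\lceil\rho N\rceil$. The resulting set misses at most $\frac35\delta\rho^2N^2<\varepsilon N^2$ edges in expectation, a contradiction. Hence $EC^{(t)}<(1-\delta/10)\rho t$.

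By Lemma 2.1 and Chebyshev's inequality, comparing $C^{(t)}$ with $(1-\delta/20)\rho t$ distinguishes the two cases. ∎

The best earlier bound that we know is $O(\rho^3\varepsilon^{-2}\ln^3(1/\varepsilon))$ [Blais & Seth, 2023]. For fixed $\rho$, Theorem 6.3 gives $O(\varepsilon^{-2})$, with no logarithmic factor.

## 7 CONCLUSIONS AND OPEN PROBLEMS

We have shown that, on a finite domain, the expected dimension per example is accounted for by a fixed subpopulation whose samples are entirely shattered. In the range of Theorem 3.2 we have determined the best possible failure probability up to an absolute constant. Polynomial uniform convergence holds exactly when, on every event $A$, the family cannot fit random labels on samples of size polynomial in $n$ and $1/P_n(A)$.

Our core may depend on $k$, and we do not know whether one core attains the optimal bound for all $k$ at once. The optimal dependence on $a$ in Theorem 6.2 is open. The proof is also not algorithmic, and it would be useful to know for which families a core can be found in polynomial time.
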